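\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{Asymptotic Normality of Minimum Distance ABC:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Approximate Bayesian computation can be based on a norm between
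observed and simulated empirical measures. Frazier (2020) states that, when the
tolerance is $o(n^{-1/2})$, the resulting posterior is asymptotically normal and
centred at the minimum distance estimator. We give a short, self-contained proof,
with convergence in total variation and no lower bound on the tolerance.
Averaging the acceptance probability over the observed data lets the two samples
exchange roles, and the theorem then follows by dominated convergence. The proof
needs no posterior concentration theorem, quadratic expansion or density
envelope. We take the hypotheses in the locally uniform form in which the
original proof uses them, and show that the statement is false in their pointwise
form. The companion result on the posterior mean follows under two further moment
conditions, neither of which can be omitted.
\end{abstract}

\section{Introduction}

When a model can be simulated but its likelihood cannot be evaluated, approximate
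Bayesian computation (ABC) builds a posterior from the parameter draws whose
simulated data lie within a tolerance $\epsilon_n$ of the observations. Following
the Wasserstein approach of \citet{BJGR}, \citet{F} measures this distance by a
norm between empirical measures, and calls the method minimum distance ABC
(MD-ABC). The main theorem of that paper, Theorem F4.2, is a Bernstein--von Mises
result for $\sqrt n\epsilon_n\to0$. (The prefix F marks the numbering of
\citealp{F}.)

The difficulty lies in the tails. For a $d$-dimensional parameter, the overall
acceptance probability has order $\epsilon_n^d$, which may be arbitrarily small.
A deviation inequality for the simulator does not involve $\epsilon_n$, so by
itself it cannot show that distant parameters are negligible. \citet{F} expands
the squared distance, brackets the acceptance event, splits the resulting
integrals into three regions, and appeals to a concentration result, Theorem
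F4.1. That result requires a tolerance at least of order $n^{-1/2}$, so it is not
available in this regime.

The closest earlier results concern summary statistics. \citet[Theorem
2(iii)]{FMRR} use an integrable envelope for small-ball probabilities, alongside
a separate concentration theorem. \citet[Proposition 1]{LF} use a density
approximation with a rate, together with exponential bounds on the density. For
conditioning exactly on a sample mean, see \citet{CG}. Later work treats
heterogeneous rates under a lower bound on the tolerance \citep{LRRR}, and
concentration rather than limiting shape \citep{LDA,Ng}. We know of no other
proof of Theorem F4.2.

Our proof, given in Appendix \ref{app:proofs}, handles all the tails with one
inequality. The acceptance event is symmetric in the two samples. If we integrate
over the \emph{observed} sample first, we gain the small-ball factor from the true
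model, whatever parameter was used for simulation. What remains is an ordinary
tail probability. This is an ABC counterpart of the classical device of averaging
the posterior numerator over the data (\citealp{Sch}; \citealp[Section
10.2]{vdV}). A similar exchange appears in kernel regression \citep{DW}.

The printed hypotheses of Theorem F4.2 need interpretation. Section
\ref{sec:theory} states the theorem and lists how we read them. Section
\ref{sec:examples} shows that the theorem is false under each of the
corresponding weaker readings. We do not discuss the robustness result, Theorem
F4.3.

\section{Implicit Models and Minimum Distance ABC}

Let $\Theta\subset\R^d$ carry a prior $\Pi$. We observe $y_{1:n}$, with empirical
measure $\hat\mu_n$. For each $\theta\in\Theta$ we can simulate, independently of
the observations, a sample $z_{1:n}\sim\mu^{(n)}_\theta$, with empirical measure
$\hat\mu_{\theta,n}$ and population counterpart $\mu_\theta$. The points within a
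sample need not be independent.

As in Section F4.2, the pseudo-norm $\|\cdot\|$ on measures comes from an inner
product. We therefore regard all these measures as points of a separable Hilbert
space $\HH$, and take all maps to be measurable. For $\epsilon_n>0$, the MD-ABC
posterior is
\[
\Pi_\epsilon(\mathrm d\theta\mid y_{1:n})\ \propto\
\mu_\theta^{(n)}\big(\|\hat\mu_{\theta,n}-\hat\mu_n\|\le\epsilon_n\big)\,
\Pi(\mathrm d\theta),
\]
defined arbitrarily if the right-hand side has mass zero. Its mean is
$\bar\theta_n$. The minimum distance estimator $\hat\theta_n$ is any estimator
that minimizes $\theta\mapsto\|\mu_\theta-\hat\mu_n\|$ with probability tending
to one.

\section{Theoretical Properties}\label{sec:theory}

Write $|\cdot|$ for the Euclidean norm and $\Rightarrow$ for weak convergence.
Put $h_n=\sqrt n\epsilon_n$ and
\[
\G_{n,\theta}=\sqrt n(\hat\mu_{\theta,n}-\mu_\theta),\qquad
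f_{n,\theta}(x)=h_n^{-d}\,\mu_\theta^{(n)}\big(\|\G_{n,\theta}-x\|\le h_n\big),
\quad x\in\HH .
\]

\subsection{Assumptions}

\begin{assumption}[F4.4(ii), F4.5, F4.6]\label{a:model}
The data have law $\mu^{(n)}_{\theta_\star}$ for an interior point $\theta_\star$
of $\Theta$. With $\mu_\star=\mu_{\theta_\star}$, we have
$\inf_{|\theta-\theta_\star|>\delta}\|\mu_\theta-\mu_\star\|>0$ for every
$\delta>0$. For some injective linear map $\Xi:\R^d\to\HH$,
\[
\|\mu_\theta-\mu_\star-\Xi(\theta-\theta_\star)\|=o(|\theta-\theta_\star|)
\quad\text{as }\theta\to\theta_\star .
\]
\end{assumption}

\begin{assumption}[F4.2]\label{a:tail}
For some $\kappa>d$ and all $n$, $\theta$ and $s>0$,
\[
\mu_\theta^{(n)}(\|\G_{n,\theta}\|>s)\le c(\theta)s^{-\kappa},
\]
where $\int c\dd\Pi<\infty$ and $c$ is bounded near $\theta_\star$.
\end{assumption}

\begin{assumption}[F4.7]\label{a:clt}
$Y_n:=\sqrt n(\hat\mu_n-\mu_\star)\Rightarrow\G$, a centred Gaussian element of
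$\HH$.
\end{assumption}

Let $T=\Xi\R^d$ be the tangent space, and write
$\theta_t=\theta_\star+t/\sqrt n$. Call $x$ a \emph{centre} for $(n,\theta)$ if
$x\in T$, or if $x=\sqrt n(\nu-\mu_\theta)$ for the empirical measure $\nu$ of
some $n$ points. Centres of the second kind are the points at which the algorithm
evaluates $f_{n,\theta}$.

\begin{assumption}[F4.8]\label{a:llt}
There are $a>0$ and a nonsingular normal density
$\varphi=\varphi(\cdot\,;0,V_{\theta_\star})$ such that, for all fixed
$t,u\in\R^d$ and all centres $x_n$ for $(n,\theta_t)$ with $x_n\to\Xi u$,
\[
f_{n,\theta_t}(x_n)\to a\,\varphi(u).
\]
\end{assumption}

\begin{assumption}[F4.9]\label{a:prior}
The prior has a density $\pi$ that is positive and continuous at $\theta_\star$.
\end{assumption}

\begin{remark}\label{r:reading}
We have corrected the misprinted exponents in F4.2, and restored in F4.8 the
factor $\sqrt n$ and the power $h_n^d$ that appear in the original proof. We also
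allow any constant $a$, to absorb the volume of the unit ball. Beyond this, we
settle four points of interpretation.
\begin{enumerate}
\item[(a)] In F4.8 the parameter may move with $n$. The original proof uses this
in Region (i), where it takes a supremum over bounded $t$.
\item[(b)] In F4.8 the ball may be perturbed by $o(1)$. The original proof uses
this at the same place, absorbing the linearization error into the radius. We
keep the radius and move the centre.
\item[(c)] In F4.2, $c$ is bounded near $\theta_\star$. The original proof uses a
single constant for all such $\theta$, for instance in Region (ii).
\item[(d)] Correct specification, the standing assumption of Section F4.2, means
that the data are drawn from the model. Agreement in the pseudo-norm alone, as in
Remark F4.3, is not enough.
\end{enumerate}
We do not use F4.1, F4.3, F4.4(i) and (iii), the envelope $H$ in F4.8, the
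central limit theorem away from $\theta_\star$, or the differentiability and
moments of the prior. Remark \ref{r:variant} covers another reading of F4.8, with
fixed centres and arbitrary radii.
\end{remark}

\subsection{The Posterior and the Posterior Mean}

\begin{theorem}[Theorem F4.2, in total variation]\label{t:main}
Under Assumptions \ref{a:model}--\ref{a:prior}, if $\sqrt n\epsilon_n\to0$, then
\[
\sup_{A\ \mathrm{Borel}}\Big|\Pi_\epsilon\big[\sqrt n(\theta-\hat\theta_n)\in A
\mid y_{1:n}\big]-\int_A\varphi(u;0,V_{\theta_\star})\dd u\Big|=o_p(1).
\]
\end{theorem}

\begin{corollary}\label{c:mean}
If in addition $\kappa>d+1$ and $\int|\theta|c(\theta)\dd\Pi(\theta)<\infty$, then
$\sqrt n\,|\bar\theta_n-\hat\theta_n|=o_p(1)$.
\end{corollary}

\begin{remark}
Corollary F4.2 is printed without these two conditions, although its proof asks
for $\kappa>2$. It is false if either is omitted; see Section \ref{s:mean}. The
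second holds whenever $\Theta$ is bounded, or $c$ is bounded and the prior has a
mean.
\end{remark}

\begin{remark}\label{r:scope}
The assumptions hold, for every $h_n\to0$, in the normal location model with the
distance between means. However, F4.8 is restrictive. Lemma \ref{l:proj}(ii),
which uses it only at $\theta_\star$ and at fixed centres, shows that it forces
$\G$ to lie in the $d$-dimensional space $T$. It thus excludes the
Cram\'er--von Mises norm for independent continuous data. Appendix \ref{app:cvm}
shows that for this norm the conclusion itself can fail.
\end{remark}

\section{Examples: The Role of the Assumptions}\label{sec:examples}

These examples justify Remark \ref{r:reading} and are not used in the proofs.
Unless stated otherwise, $\Theta=[-1,1]$, the prior is uniform, $\theta_\star=0$,
and $\|\mu-\nu\|$ is the distance between the means of $\mu$ and $\nu$. Write
$\phi$ for the standard normal density.

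Every example satisfies F4.1--F4.9 with only the misprints corrected. In
particular, F4.8 holds, with its envelope, for fixed $\theta$ and fixed centres
$\Xi u$. Assumption F4.3 holds with $D=1$ and $S_\delta=[-\delta/2,0]$, and only
F4.2 and F4.8 need further comment.

\subsection{Example: A Curved Model}

Let the observations be independent copies of $(\theta+e,\theta^2)$, with
$e\sim\N(0,1)$. Then $\Xi u=(u,0)$ and $\G_{n,\theta}\sim\N(0,1)\otimes\delta_0$.
Hence $c$ can be taken constant, and $f_{n,\theta}(\Xi u)\to2\phi(u)$ uniformly
in $(\theta,u)$. For $\epsilon_n=n^{-2}$, acceptance forces $\theta^2\le n^{-2}$,
so the posterior of $\sqrt n\theta$ collapses to a point. Thus (b) is needed.

\subsection{Example: A Simulator That Sometimes Ignores Its Input}

Let $\mu_\theta=\N(m(\theta),1)$, with $m(0)=0$. With probability $p_n(\theta)$
the simulator returns an independent sample from $\mu_0$, and otherwise it
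returns one from $\mu_\theta$. Let $\phi_n(x)$ be the average of $\phi$ over
$[x-h_n,x+h_n]$. Then $Y_n\sim\N(0,1)$, and the posterior density of
$t=\sqrt n\theta$ is proportional to
\begin{equation}\label{e:mix}
\frac{\pi(\theta)}{\pi(0)}\Big[\{1-p_n(\theta)\}\,
\phi_n\big(Y_n-\sqrt n\,m(\theta)\big)+p_n(\theta)\,\phi_n(Y_n)\Big].
\end{equation}

First take $m(\theta)=\theta$ and $p_n(\theta)=\one\{0<\sqrt n\theta\le1\}$. Then
$\G_{n,\theta}$ is a standard normal variable shifted by at most one, and for
each fixed $\theta$ the shift is eventually zero. So $c$ can be taken constant,
and F4.8 holds pointwise with an envelope. But \eqref{e:mix} is constant on
$0<t\le1$, and the limit is not normal. Thus (a) is needed.

Next, for large $k$ consider the disjoint intervals $I_k=2^{-k}[k^4,k^4+k^3]$.
Let $m$ map $I_k$ linearly and increasingly onto $2^{-k}[k^4,k^4+1]$, fix each
point of $[-1,0]\cup\{1\}$, and interpolate linearly in the gaps. Then $m$ is
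strictly increasing and $m'(0)=1$. Put $p_n(\theta)=k^{-3}$ if $n=4^k$ and
$\theta\in I_k$, and $p_n(\theta)=0$ otherwise. For any $\kappa$, the tail bound
holds with $c=Ck^{4\kappa}$ on $I_k$ and $c=C$ elsewhere, and this $c$ is
integrable. Also $f_{n,\theta}(u)\to2\phi(u)$ uniformly in $(\theta,u)$, with the
integrable envelope $C\{e^{-|u|}+\sum_kk^{-3}e^{-|u+k^4|}\}$. For $n=4^k$, the
first term of \eqref{e:mix} has integral $1+o_p(1)$. The second has integral
$\phi_n(Y_n)$ and is supported on $t\ge k^4$. A nonvanishing share of the
posterior escapes to infinity, so (c) is needed.

\subsection{Example: Data From Outside the Model}

Simulate independently from $\N(\theta,1)$, except that for $\theta\in[1/4,1/2]$
simulate independent signs $\pm1$ with mean $\theta$. Let the observations be
independent fair signs. Their law is at distance zero from $\mu_0$, and
$Y_n\Rightarrow\N(0,1)$. Take $\epsilon_n=8^{-n}$. On $[1/4,1/2]$, the acceptance
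probability is at least the probability that $z_{1:n}=y_{1:n}$, which is at least
$4^{-n}$. Elsewhere it is at most $\sqrt n\,8^{-n}$. The posterior concentrates on
$[1/4,1/2]$, so (d) is needed.

\subsection{Example: The Posterior Mean}\label{s:mean}

In \eqref{e:mix}, take $m(\theta)=\theta$ and
$p_n(\theta)=n^{-1}\one\{\theta\ge1/2\}$. Since $\E\G_{n,\theta}^2\le2$,
Assumptions \ref{a:model}--\ref{a:prior} hold with $c=2$ and $\kappa=2=d+1$. The
second term of \eqref{e:mix} has vanishing mass, but its first moment is
$\frac38\phi_n(Y_n)$. Hence
$\sqrt n(\bar\theta_n-\hat\theta_n)=\frac38\phi(Y_n)+o_p(1)$.

Now take $\Theta=\R$, $\pi(\theta)=\frac12(1+\theta^2)^{-3/2}$, $m=\arctan$ and
$p_n(\theta)=\one\{\theta\ge n\}$. By Markov's inequality, the assumptions hold
with $\kappa=3$ and $c(\theta)=C(1+|\theta|^{3/2})$. The second term of
\eqref{e:mix} has vanishing mass and first moment $n(1+n^2)^{-1/2}\phi_n(Y_n)$.
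Hence $\sqrt n(\bar\theta_n-\hat\theta_n)=\phi(Y_n)+o_p(1)$.

\section{Discussion}

The proof uses small-ball information only at parameters within $O(n^{-1/2})$ of
the truth. Elsewhere the simulator may be discrete or singular, provided it
satisfies a polynomial tail bound. This is why no envelope or preliminary
concentration result is required.

The local limit assumption inherited from \citet{F} remains the real restriction.
Appendix \ref{app:cvm} shows that a theorem for norms that retain infinitely many
features of the data will, in general, need a different centring.

\appendix

\section{Additional Example: The Cram\'er--von Mises Norm}\label{app:cvm}

Let the observations be independent with density $e^{\theta x-\psi(\theta)}$ on
$[0,1]$. Take the uniform prior on $[-1,1]$ and $\theta_\star=0$. Identify each
measure with its distribution function in $L^2[0,1]$. This gives the
Cram\'er--von Mises norm with weight $\mu_\star$.

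Assumption \ref{a:model} holds with $\Xi u=u\xi$, where $\xi(x)=-x(1-x)/2$, and
Assumption \ref{a:prior} is clear. Assumptions \ref{a:tail} and \ref{a:clt} follow
from the Dvoretzky--Kiefer--Wolfowitz inequality and Donsker's theorem. Yet the
conclusions of Theorem F4.2 and Corollary F4.2 both fail.

\begin{proposition}
If $\sqrt n\epsilon_n\to0$, the posterior of $\sqrt n(\theta-\hat\theta_n)$ is
within $o_p(1)$ of $\N(\Delta_n,12)$ in total variation, and
$\sqrt n(\bar\theta_n-\hat\theta_n)=\Delta_n+o_p(1)$, where
\[
\Delta_n=n^{-1/2}\sum_{i=1}^n(20y_i^3-30y_i^2+12y_i-1)\Rightarrow\N(0,1/7).
\]
\end{proposition}

\begin{proof}
Let $L(\theta)>0$ be the acceptance probability, and put
$S_n=\sqrt n(\bar y-1/2)$. The difference of two means is, up to sign, the
integral of the difference of the distribution functions. So acceptance implies
$|\bar z-\bar y|\le\epsilon_n$, and a change of measure gives
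\[
L(\theta_t)/L(0)=\exp\{n\theta_t\bar y-n\psi(\theta_t)+\rho_n(t)\},\qquad
|\rho_n(t)|\le h_n|t|.
\]
Here $\psi(0)=0$, $\psi'(0)=1/2$, $\psi''(0)=1/12$, and $\psi''\ge2\gamma$ on
$[-1,1]$ for some $\gamma>0$. On $\{|S_n|\le M\}$ the ratio is therefore
$\exp\{tS_n-t^2/24+o(1)\}$ for fixed $t$, and at most
$\exp\{(M+1)|t|-\gamma t^2\}$ for large $n$. By dominated convergence, the
posterior of $t$ merges with $\N(12S_n,12)$, in total variation and in its mean.

Since $\|\xi\|^2=1/120$, Lemma \ref{l:proj}(i) gives
\[
\sqrt n\,\hat\theta_n=120\langle\xi,Y_n\rangle+o_p(1)
=n^{-1/2}\sum_{i=1}^n(30y_i^2-20y_i^3-5)+o_p(1).
\]
Subtracting this from $12S_n$ gives $\Delta_n+o_p(1)$. The summands of $\Delta_n$
have mean $0$ and variance $1/7$.
\end{proof}

The posterior thus follows the likelihood rather than the norm. This agrees with
the limit as $\epsilon\to0$ for fixed $n$ in \citet{BJGR}, and with
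\citet[Proposition 2]{LF} for summary statistics.

\section{Proofs of the Main Results}\label{app:proofs}

Put $b_n(t)=\sqrt n(\mu_{\theta_t}-\mu_\star)$. By Assumption \ref{a:model}, there
is $\eta>0$ such that
\begin{equation}\label{e:b}
b_n(t)\to\Xi t\ \text{ uniformly on bounded sets},\qquad
\|b_n(t)\|\ge\eta\min(|t|,\sqrt n)\ \text{ for }\theta_t\in\Theta.
\end{equation}
Let $\Xi u(x)$ be the orthogonal projection of $x\in\HH$ onto $T$, and set
$u_n=u(Y_n)$.

\begin{proof}[Proof of Theorem \ref{t:main}]
The posterior density of $t=\sqrt n(\theta-\theta_\star)$ is proportional to
\[
w_n(t)=\frac{\pi(\theta_t)}{a\,\pi(\theta_\star)}\,
f_{n,\theta_t}\big(Y_n-b_n(t)\big),
\]
where terms containing $\pi(\theta_t)$ are zero for $\theta_t\notin\Theta$. It
suffices to prove
\begin{equation}\label{e:goal}
\int|w_n(t)-\varphi(t-u_n)|\dd t=o_p(1).
\end{equation}
Indeed, this gives $\int w_n=1+o_p(1)$. Since translation is continuous in $L^1$,
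Lemma \ref{l:proj}(i) below then lets us replace $u_n$ by
$\sqrt n(\hat\theta_n-\theta_\star)$.

By Lemma \ref{l:proj}(ii), there are $r_n\to0$ with
$\PP\{\dist(Y_n,T)>r_n\}\to0$. Fix $M$, and put
\[
\Omega_n=\{\|Y_n\|\le M,\ \dist(Y_n,T)\le r_n\},\qquad
e_n(t)=\E\big[\one_{\Omega_n}|w_n(t)-\varphi(t-u_n)|\big].
\]
As $\|Y_n\|=O_p(1)$, Markov's inequality reduces \eqref{e:goal} to showing that
$\int e_n\to0$ for each $M$. Below, $n$ is large, and $C$ may depend on $M$ but
not on $n$ or $t$.

\medskip\noindent\textbf{Pointwise limit.}
Let $K_n$ be the set of points $x=\sqrt n(\nu-\mu_\star)$, with $\nu$ an empirical
measure of $n$ points, such that $\|x\|\le M+1$ and $\dist(x,T)\le r_n+h_n$. For
fixed $t$,
\begin{equation}\label{e:local}
\sup_{x\in K_n}\big|f_{n,\theta_t}\big(x-b_n(t)\big)
-a\varphi\big(t-u(x)\big)\big|\to0 .
\end{equation}
Otherwise the error stays bounded away from zero at points $x_n\in K_n$ along a
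subsequence. Since $T$ is finite-dimensional, we may assume $x_n\to\Xi u$. The
centres $x_n-b_n(t)$ then tend to $\Xi(u-t)$, contradicting Assumption
\ref{a:llt}. As $Y_n\in K_n$ on $\Omega_n$, \eqref{e:local} and the continuity of
$\pi$ give $e_n(t)\to0$.

\medskip\noindent\textbf{Domination.}
Let $Z=b_n(t)+\G_{n,\theta_t}=\sqrt n(\hat\mu_{\theta_t,n}-\mu_\star)$, which is
independent of $Y_n$. On $\Omega_n$, acceptance forces $Z\in K_n$. Integrate over
$Y_n$ first, recalling that it has the law of $\G_{n,\theta_\star}$:
\begin{equation}\label{e:swap}
\begin{aligned}
\E\big[\one_{\Omega_n}f_{n,\theta_t}(Y_n-b_n(t))\big]
&=h_n^{-d}\,\PP\big(\Omega_n,\ \|Z-Y_n\|\le h_n\big)\\
&\le\E\big[\one\{Z\in K_n\}f_{n,\theta_\star}(Z)\big]
\le C\,\PP(\|Z\|\le M+1).
\end{aligned}
\end{equation}
The last step uses \eqref{e:local} at $t=0$ only. The final bound does not
involve the tolerance.

We may assume $c\ge1$. Put $s=\min(|t|,\sqrt n)$. If $\eta s>2(M+1)$, then by
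\eqref{e:b} the event $\|Z\|\le M+1$ implies $\|\G_{n,\theta_t}\|>\eta s/2$, and
Assumption \ref{a:tail} applies. Otherwise we bound its probability by one. Since
$u_n$ is bounded on $\Omega_n$, we obtain
\begin{equation}\label{e:dom}
e_n(t)\le\frac{C\,\pi(\theta_t)c(\theta_t)}{\{1+\min(|t|,\sqrt n)\}^{\kappa}}
+\frac{C}{(1+|t|)^{\kappa}} .
\end{equation}
Choose $\delta\in(0,1]$ so that $\pi c$ is bounded on
$|\theta-\theta_\star|\le\delta$. On $|t|\le\delta\sqrt n$ we have
$e_n(t)\le C(1+|t|)^{-\kappa}$, so this part of $\int e_n$ tends to zero by
dominated convergence. By a change of variables, the rest is at most
$Cn^{(d-\kappa)/2}(1+\int c\dd\Pi)$, which also tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:mean}]
Multiply \eqref{e:dom} by $|t|$. The dominating function remains integrable
because $\kappa>d+1$. The outer integral is at most
$Cn^{(d+1-\kappa)/2}(1+\int|\theta-\theta_\star|c\dd\Pi)$. Hence
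$\int|t|e_n(t)\dd t\to0$, and
\[
\sqrt n(\bar\theta_n-\theta_\star)=\frac{\int t\,w_n(t)\dd t}{\int w_n(t)\dd t}
=u_n+o_p(1).
\]
Lemma \ref{l:proj}(i) completes the proof.
\end{proof}

\begin{remark}\label{r:variant}
One may instead read F4.8 with the quantifiers of \citet[Assumption 8]{FMRR}. In
that reading, $\HH=T$ is identified with $\R^d$ through $\Xi$, and
$f_{n,\theta_t}(u)\to a\varphi(u)$ for fixed $t$ and $u$ but for \emph{every}
positive sequence $h_n\to0$. The envelope forces $a$ to be the volume of the unit
ball. The same proof applies, as follows.

Scheff\'e's lemma gives $f_{n,\theta_t}\to a\varphi$ in $L^1$. Let $g_n$ be the
density of the absolutely continuous part of the law of $Y_n$. For almost every
$u$, Lebesgue's differentiation theorem supplies radii tending to zero for which
$|f_{n,\theta_\star}(u)-ag_n(u)|\le1/n$. So $g_n\to\varphi$ almost everywhere, and
the law of $Y_n$ converges in total variation. As \eqref{e:goal} involves the data
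only through $Y_n$, we may prove it with $Y_n$ having density $\varphi$. This
density is bounded. Hence the $L^1$ convergence gives $e_n(t)\to0$, and
integrating over $Y_n$ first gives the final bound in \eqref{e:swap}. The rest is
unchanged.
\end{remark}

\subsection{An Additional Lemma}

Part (i) is the usual linearization of a minimum distance estimator; see
\citet{Pol}.

\begin{lemma}\label{l:proj}
Let Assumptions \ref{a:model} and \ref{a:clt} hold.
\begin{enumerate}
\item[(i)] We have $\sqrt n(\hat\theta_n-\theta_\star)=u_n+o_p(1)$.
\item[(ii)] If also Assumption \ref{a:llt} holds and $h_n\to0$, then $\G\in T$
almost surely, and hence $\dist(Y_n,T)=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\hat t=\sqrt n(\hat\theta_n-\theta_\star)$. With probability tending to
one,
\[
\|b_n(\hat t)-Y_n\|\le\|b_n(u_n)-Y_n\|=O_p(1).
\]
By \eqref{e:b}, first $\hat t=O_p(1)$, and then
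$\|\Xi\hat t-Y_n\|\le\|\Xi u_n-Y_n\|+o_p(1)$. Pythagoras' theorem gives
\[
\|\Xi(\hat t-u_n)\|^2=\|\Xi\hat t-Y_n\|^2-\|\Xi u_n-Y_n\|^2=o_p(1),
\]
and $\Xi$ is injective.

(ii) The set $\{u:\|Y_n-\Xi u\|\le h_n\}$ has volume at most $Ch_n^d$, and is
empty unless $\dist(Y_n,T)\le h_n$. Fatou's lemma, Fubini's theorem and the
portmanteau theorem give, in turn,
\[
a\le\liminf_n\int f_{n,\theta_\star}(\Xi u)\dd u
\le C\limsup_n\PP\{\dist(Y_n,T)\le h_n\}\le C\,\PP(\G\in T).
\]
So for each $v\perp T$, the normal variable $\langle\G,v\rangle$ has an atom at
zero, and therefore vanishes almost surely. Let $v$ run through a countable
orthonormal basis of $T^\perp$.
\end{proof}

\end{document}
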